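# The Optimal Delay of Whole-Coflow Batching in Input-Queued Switches with Balanced Light-Tailed Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A batching policy divides coflows into batches, starts a batch only after all its members have arrived, and devotes each slot to one batch. In an $N\times N$ switch at load $1-\varepsilon$, batching in order of arrival gives mean coflow-level delay $O(\varepsilon^{-2}\log N)$. We ask how much is gained when the scheduler chooses which coflows go together. We assume Poisson arrivals, independent light-tailed flow sizes, equally loaded ports, and a non-degeneracy condition that holds for uniform and for diagonal traffic. For $\varepsilon$ below a small constant and at least inverse-polynomial in $N$, we show that the optimal delay among batching policies has order
$$\frac{\log(eN\varepsilon^2)}{\varepsilon^2}\quad\text{if }N\varepsilon^2\ge1,\qquad\qquad \frac1\varepsilon\sqrt{\frac{N}{\log\big(e/(N\varepsilon^2)\big)}}\quad\text{if }N\varepsilon^2\le1 .$$
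The lower bound holds for every such traffic law, even if all arrivals are known in advance. It is attained by an online policy that balances each batch with a small reserve of withheld coflows.

## I. Introduction

A data-parallel job can move to its next stage only when a whole set of network transfers has finished. Such a set is called a *coflow* [2]. Its *coflow-level delay* runs from its arrival to the departure of its last packet.

Liang and Modiano [1] studied this delay in an $N\times N$ input-queued switch with Poisson coflow arrivals. Their Coflow-Aware Batching (CAB) policy collects the coflows of one frame and clears them together in the next. For light-tailed flow sizes and a fixed load $\rho=1-\varepsilon$, its delay is $O(\log N)$. Its frames, however, have length of order $\varepsilon^{-2}\log N$, whereas their bound for randomized scheduling is $O(\varepsilon^{-1}N\log N)$. They regard the extra factor $1/\varepsilon$ as the cost of the better dependence on $N$.

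The frames of CAB are long because it relies on averaging to even out the port loads. A scheduler that sees the coflows has another option: it can put together coflows whose loads complement each other. This raises the question studied here. *If the scheduler may choose which coflows share a batch, how small can the delay be?*

Put
$$L=1+|\log(N\varepsilon^2)|,\qquad 
\psi(N,\varepsilon)=\begin{cases}L/\varepsilon^2,& N\varepsilon^2\ge1,\\[1mm] \sqrt{N/L}\,/\varepsilon,& N\varepsilon^2\le1.\end{cases}$$
Our results assume independent light-tailed flow sizes, equally loaded ports, a non-degenerate covariance, and $N^{-A}\le\varepsilon\le\varepsilon_0$, where $A$ is any fixed constant and $\varepsilon_0$ is small. The traffic assumptions cover the uniform light-tailed traffic simulated in [1]. The contributions are as follows.

- Every batching policy has delay $\Omega(\psi)$, even with complete knowledge of the future. Thus, when $N\ge\varepsilon^{-2-c}$ for a fixed $c>0$, no choice of batches improves on the order obtained for CAB. The bound extends to all fluid policies that advance the flows of each coflow in proportion to their sizes.
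- An online policy, Reserve-Balanced Batching (RBB), has delay $O(\psi)$. When $N\le\varepsilon^{-2}$ this is $O(\sqrt N/\varepsilon)$, which improves on both bounds of [1].
- Batching can cost a polynomial factor. For diagonal coflows and $\varepsilon=N^{-\alpha}$, every batching policy is slower than per-port FIFO by a factor of at least $N^{\min(\alpha,1/2)-o(1)}$.

**Table I. Delay when $\varepsilon=N^{-\alpha}$ with $\alpha>0$ fixed**

| | Bound for CAB [1] | Best batching policy |
|---|---|---|
| $\alpha<1/2$ | $O(\varepsilon^{-2}\log N)$ | $\Theta(\varepsilon^{-2}\log N)$ |
| $\alpha=1/2$ | $O(\varepsilon^{-2}\log N)$ | $\Theta(\varepsilon^{-2})$ |
| $\alpha>1/2$ | $O(\varepsilon^{-2}\log N)$ | $\Theta\big(\varepsilon^{-1}\sqrt{N/\log N}\big)$ |

Section II discusses earlier work, Section III lists the tools, and Section IV gives the model. Section V proves the lower bound. Section VI defines and analyzes RBB, and Section VII concludes.

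## II. Related Work

**Coflow Scheduling.** The closest work is [1], from which we take the model. Its lower bounds come from the clearance time of a single coflow, so they do not grow with the load. Serving selected groups of coflows is common in online algorithms for weighted completion time [4], but that objective does not control queueing delay. Advancing the flows of a coflow proportionally is the MADD rule of Varys [3].

**Batching in Input-Queued Switches.** Neely, Modiano and Cheng [5] obtained $O(\log N)$ packet delay by batching. Shah, Tsitsiklis and Zhong [6] observed that stability prevents shortening the standard arrival-order batches, and they began service before a batch is complete. Xu and Zhong [7] and Ameen and Wang [8] serve a regular subgraph of the waiting packets and defer the rest. For uniform Bernoulli traffic and each fixed $k\ge2$, the latter obtain total queue size $O\big(N\log(N/\varepsilon)\,\varepsilon^{-2^k/(2^k-1)}\big)$.

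RBB shares the idea of deferring a little traffic so that the remainder is balanced. Those policies, however, choose individual packets, each of which touches two ports. Here the unit of choice is a whole coflow, and Theorem 1 shows that exponents of $1/\varepsilon$ below 2 are then impossible in a large switch. We know of no earlier lower bound of this kind for freely chosen batches.

**Vector Balancing.** Spencer [9] showed that $N$ vectors in $[-1,1]^N$ can be signed so that every coordinate of their sum is $O(\sqrt N)$. Bansal and Spencer [10] achieved this online for random sign vectors. Online thinning [11] lowers discrepancy by discarding samples. In our problem nothing may be negated or discarded, and the cost is waiting time.

Our rounding procedure repairs the worst coordinates in stages of decreasing size. This idea comes from Kim and Roche [12] and from the iterated truncation of Lyubarskii and Vershynin [13]. Our lower bound uses time-varying prices, in the spirit of dual fitting [14].

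## III. Preliminaries

### A. Notation

We write $[N]=\{1,\dots,N\}$, $|x|$ for the Euclidean norm, $\|x\|_r$ for the $\ell_r$ norm, and $\|\cdot\|$ for the Euclidean operator norm. The *soft threshold* $[x]_a$ has coordinates $\operatorname{sgn}(x_p)(|x_p|-a)^+$, so $\|x-[x]_a\|_\infty\le a$.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on the parameters $\beta,K,\sigma,A$ of Section IV. A subscript $r$ allows dependence on $r$ as well.

### B. Mathematical Tools

**(T1) Rosenthal and Fuk–Nagaev inequalities** [15], [16]. Let $S=\sum_iY_i$ be a sum of independent centered variables, and let $r\ge2$. Then
$$\mathbb E|S|^r\le C_r\Big((\operatorname{Var}S)^{r/2}+\sum_i\mathbb E|Y_i|^r\Big),\qquad 
\mathbb P(|S|\ge x)\le \frac{C_r}{x^r}\sum_i\mathbb E|Y_i|^r+2e^{-c_rx^2/\operatorname{Var}S}.$$

**(T2) Maxima of random walks** [17]. Let $M$ be the supremum of a walk started at 0, with i.i.d. increments $Y$ of negative mean. Then $\mathbb EM\le\operatorname{Var}Y/(2|\mathbb EY|)$. If $s>0$ and $\mathbb Ee^{sY}\le1$, then $\mathbb P(M>x)\le e^{-sx}\,\mathbb Ee^{sY}$ for $x\ge0$. The last bound is the maximal inequality for the exponential supermartingale, applied from step 1 onward.

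**(T3) Uniform deviations** [16]. Let $z_1,\dots,z_n$ be i.i.d., let $\mathcal F$ be a class of real functions, and let $g:\mathbb R\to[0,1]$ be 1-Lipschitz. Put
$$\Delta=\sup_{F\in\mathcal F}\Big(\mathbb Eg(F(z_1))-\frac1n\sum_kg(F(z_k))\Big).$$
Symmetrization and contraction give $\mathbb E\Delta\le\frac2n\mathbb E\sup_F\sum_k\varsigma_kF(z_k)$, where the $\varsigma_k$ are independent uniform signs. Bounded differences give $\mathbb P(\Delta\ge\mathbb E\Delta+x)\le e^{-2nx^2}$.

**(T4) Soft thresholds.** If $s>0$ and $\mathbb Ee^{\pm sY}\le e^{sa/2}$, then $\mathbb E([Y]_a)^2\le4s^{-2}e^{-sa/2}$. This follows from $(x^+)^2\le2s^{-2}e^{sx}$.

## IV. System Model

### A. Network Model and Coflows

The switch has input ports $1,\dots,N$ and output ports $N+1,\dots,2N$, and it starts empty. Each port handles at most one packet per unit slot.

Coflows arrive at the points $T_1<T_2<\cdots$ of a Poisson process of rate $\lambda$. Their traffic matrices are independent of the arrival times and are i.i.d. copies of a nonnegative integer matrix $\mathbf X=(X_{ij})$. Let $b\in\mathbb R^{2N}$ list the row and column sums of $\mathbf X$, and let $\Gamma$ be the covariance matrix of $b$.

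Fix $\beta,K,\sigma>0$ and $A\ge1$. We assume the following.

- **(A1)** The $X_{ij}$ are independent, and $\mathbb Eb_p=\beta$ at every port $p$. The load is $\lambda\beta=1-\varepsilon$.
- **(A2)** $\mathbb Ee^{b_p/K}\le2$ at every port.
- **(A3)** The diagonal of $\Gamma$ is positive, and every nonzero eigenvalue of $\Gamma$ is at least $\sigma^2$.
- **(A4)** $N^{-A}\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0=\varepsilon_0(\beta,K,\sigma,A)$ is sufficiently small.

Uniform traffic with $\operatorname{Var}X_{ij}=\sigma^2/N$ satisfies (A3), since the eigenvalues of $\Gamma$ are $0,\sigma^2,2\sigma^2$. So do diagonal coflows with $\operatorname{Var}X_{ii}\ge\sigma^2$. The geometric flow sizes simulated in [1] satisfy (A1)–(A3). By (A4), $N$ is large and $L\le C\log N$. We use both facts without further comment.

Write $z=b-\beta\mathbf 1$, and let $b_k,z_k$ be the vectors of coflow $k$. For a set $B$ of coflows, put $z(B)=\sum_{k\in B}z_k$. By König's edge-coloring theorem, the least number of slots needed to send $B$ is its *clearance time*
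$$\tau(B)=\beta|B|+\max_pz(B)_p .$$

Let $V$ be the range of $\Gamma$, so that $z\in V$ almost surely, and let $\Pi$ be the orthogonal projection onto $V$. Put $\Lambda(\varphi)=\log\mathbb Ee^{\langle\varphi,z\rangle}$ and $\Lambda_p(s)=\log\mathbb Ee^{s(b_p-\beta)}$.

**Lemma 1.**

(a) *We have $\|\Pi x\|_\infty\le2\|x\|_\infty$ for all $x$. For $x\in V$, the solution $\varphi\in V$ of $\Gamma\varphi=x$ satisfies $|\varphi|\le|x|/\sigma^2$ and $\|\varphi\|_\infty\le C(\|x\|_\infty|x|)^{1/2}$.*

(b) *We have $\|\Gamma\|\le C$. If $\|\varphi\|_\infty\le1/(4K)$, then $\|\nabla^2\Lambda(\varphi)-\Gamma\|\le C\|\varphi\|_\infty$ and $0\le\Lambda(\varphi)\le C|\varphi|^2$. Moreover, $\sigma^2/4\le\Lambda_p''(s)\le C$ for $|s|\le c$.*

*Proof.* See the Appendix. ∎

### B. Batching Policies

**Definition 1 (Batching Policy).** A policy is a *batching policy* if it partitions the coflows into finite batches so that

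1. no packet of a batch is sent before all coflows of that batch have arrived, and
2. all packets sent in one slot belong to the same batch.

Batches may have any size and composition. They may be interleaved, and a coflow may leave before the rest of its batch. CAB is a batching policy in which each non-conforming coflow is a batch of its own. It remains one under the two heuristic improvements proposed in [1].

If $W_k$ is the delay of coflow $k$, the *mean delay* of a policy is
$$W=\limsup_{J\to\infty}\frac1J\sum_{k\le J}\mathbb EW_k .$$

## V. A Lower Bound for Batching Policies

**Theorem 1 (Lower Bound).** *Under (A1)–(A4), every batching policy has $W\ge c\,\psi(N,\varepsilon)$. This includes policies that know all arrival times and traffic matrices in advance.*

We assign the input ports nonnegative prices that sum to one and change slowly. The price of a batch is then at most its clearance time. We choose the prices so that recent arrivals cost more than the switch can afford. A stable policy must therefore hold coflows until the prices have moved.

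**Step 1: Price one block.**

Let $s=80\beta\varepsilon/\sigma^2$. Lemma 1 gives $20\beta\varepsilon\le\Lambda_p'(s)\le C\varepsilon$. Divide the coflows into consecutive blocks of
$$t=\lfloor c_1\varepsilon^{-2}\log(2+N\varepsilon^2)\rfloor$$
coflows. For a block $G$ and an input $p\in[N]$, put
$$\omega_p=\exp\big(s\,z(G)_p-t\Lambda_p(s)\big),\qquad\bar\omega=\frac1N\sum_{p\le N}\omega_p .$$
The $\omega_p$ are independent by (A1), and each has mean 1. For $2\le r\le8A$ we have $\mathbb E\omega_p^r\le e^{t\Lambda_p(rs)}\le e^{Cr^2s^2t}$. We fix the constant $c_1$ so small that the last expression is at most $(2+N\varepsilon^2)^{r^2/4}$.

The price vector of the block is
$$y_p=\frac1N+\mathbf 1\{\bar\omega\le2\}\,\frac{\omega_p-\bar\omega}{2N}\qquad(p\le N),$$
with $y_p=0$ at the outputs. It is a probability vector.

**Lemma 2.** *Let $\xi=\langle y,z_k\rangle$. If $k\in G$, then $\mathbb E\xi\ge8\beta\varepsilon$. Whether or not $k\in G$,*
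$$\mathbb E\big[\xi^2\mathbf 1\{|\xi|>u\}\big]\le\beta\varepsilon u/4,\tag{1}$$
*where, for a sufficiently large constant $C_1$, $u=C_1\varepsilon$ if $N\varepsilon^2\ge1$ and $u=C_1\sqrt{L/N}$ otherwise.*

*Proof.* Put $\zeta=N^{-1}\sum_{p\le N}\omega_pz_{k,p}$ and $\bar z=N^{-1}\sum_{p\le N}z_{k,p}$. Then
$$\xi=\bar z+\tfrac12\mathbf 1\{\bar\omega\le2\}(\zeta-\bar\omega\bar z),\qquad|\xi|\le|\zeta|+|\bar z| .$$
The terms $\omega_pz_{k,p}$ are independent over $p$. Their means are $\Lambda_p'(s)$ if $k\in G$, and 0 otherwise. Since $\omega_p$ is a product over the coflows of $G$, their $r$-th absolute moments are at most $C_r(2+N\varepsilon^2)^{r^2/4}$. In particular,
$$\mathbb E\zeta^2+\mathbb E\bar z^2\le C(\varepsilon^2+1/N).\tag{2}$$

On the event $\bar\omega>2$ we have $\bar\omega^2\le4|\bar\omega-1|^r$ for every $r\ge2$. If $N\varepsilon^2\ge1$, taking $r=2$ gives $\mathbb E[\bar\omega^2\mathbf 1\{\bar\omega>2\}]\le12\varepsilon^2$. Otherwise, (T1) with $r=8A$ bounds the same quantity by $CN^{-4A}\le C\varepsilon^4$. In both cases, (2) and Cauchy–Schwarz give
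$$\mathbb E\big[|\zeta-\bar\omega\bar z|\,\mathbf 1\{\bar\omega>2\}\big]\le C\varepsilon^2 .$$
Independence of the inputs gives $\mathbb E[\bar\omega\bar z]=\mathbb E\zeta/N$. Hence, for $k\in G$,
$$\mathbb E\xi\ge10(1-1/N)\beta\varepsilon-C\varepsilon^2\ge8\beta\varepsilon .$$

If $N\varepsilon^2\ge1$, then (1) follows from (2) for large $C_1$. Suppose $N\varepsilon^2<1$. For large $C_1$ we have $|\mathbb E\zeta|\le C/\sqrt N\le u/4$. So (T1) gives $\mathbb E\xi^4\le C/N^2$ and, with $r=8A$,
$$\mathbb P(|\xi|>u)\le CN^{1-4A}+4e^{-cC_1^2L}\le CN\varepsilon^2 .$$
By Cauchy–Schwarz, the left side of (1) is at most $C\varepsilon/\sqrt N$, with $C$ independent of $C_1$. This proves (1). ∎

**Step 2: Interpolate between blocks.**

Let $y^{(m)}$ be the price vector of block $m\ge1$, and let $y^{(0)}$ be an independent copy. For $\ell=(m-1)t+i$ with $1\le i\le t$, define
$$y(\ell)=\tfrac it\,y^{(m)}+\big(1-\tfrac it\big)y^{(m-1)} .$$
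By Lemma 2, the average of $\mathbb E\langle y(k),z_k\rangle$ over the coflows $k$ of a block is at least $4\beta\varepsilon$.

**Lemma 3.** *There are random variables $U_k\ge0$ with $\mathbb EU_k\le\beta\varepsilon/2$ such that, for all $\ell\ge k$,*
$$\langle y(\ell),z_k\rangle\ge\langle y(k),z_k\rangle-\frac{6u(\ell-k)}t-2U_k .\tag{3}$$

*Proof.* Let $k$ lie in block $m$. Put $\xi_j=\langle y^{(m+j)},z_k\rangle$ for $j\ge-1$, and
$$U_k=\sum_{j\ge-1}\big(|\xi_j|-(j+2)u\big)^+ .$$
The $\xi_j$ with $j\ne0$ are identically distributed, and $\sum_{i\ge1}(x-iu)^+\le u^{-1}x^2\mathbf 1\{x>u\}$. Applying (1) once for $j=0$ and once for all other $j$ gives $\mathbb EU_k\le\beta\varepsilon/2$.

By definition, $|\xi_j|\le(j+2)u+U_k$. Put $x=(\ell-k)/t$. If $x\le1$, the price of $z_k$ changes by at most $(5u+2U_k)/t$ at each index from $k$ to $\ell$, which gives (3).

If $x>1$, then $\ell$ lies in a block $m+j$ with $j\le1+x$. Hence $|\langle y(\ell),z_k\rangle|\le4xu+U_k$ and $|\langle y(k),z_k\rangle|\le2xu+U_k$. Again (3) follows. ∎

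**Step 3: Compare prices with capacity.**

Assume $W<\infty$. Keep $N$ and $\varepsilon$ fixed, and let $J\to\infty$ through multiples of $t$. Call a coflow $k\le J$ *regular* if it is nonempty and $W_k\le J^{2/3}$. Partition $[J]$ into classes by grouping the regular coflows according to the policy's batches and making every other coflow a singleton.

The regular classes use disjoint slots, all before time $T_J+J^{2/3}$. The expected number of $k\le J$ with $W_k>J^{2/3}$ is $O(J^{1/3})$. By Cauchy–Schwarz, the expected sum of their clearance times is $O(J^{2/3})$. Therefore
$$\mathbb E\sum_B\tau(B)\le J/\lambda+o(J)\le J(\beta+2\beta\varepsilon)+o(J).\tag{4}$$

Let $\ell_k$ be the largest index in the class of $k$. Definition 1 gives
$$W_k\ge T_{\ell_k}-T_k\ge\frac{\ell_k-k}{2\lambda}-\sup_{j\ge0}\Big(\frac j{2\lambda}-(T_{k+j}-T_k)\Big).$$
By (T2), $\mathbb E(\ell_k-k)\le2\lambda\mathbb EW_k+2$.

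All members of a class $B$ share the probability vector $y(\ell_k)$, so
$$\tau(B)\ge\sum_{k\in B}\big(\beta+\langle y(\ell_k),z_k\rangle\big).$$
Sum over the classes, apply (3), and compare with (4). This gives
$$\beta+2\beta\varepsilon\ \ge\ \beta+4\beta\varepsilon-\frac{6u}t(2\lambda W+2)-\beta\varepsilon .$$
Thus $2\lambda W+2\ge\beta\varepsilon t/(6u)\ge c\psi$. Since $\psi\ge c/\varepsilon$ is large, Theorem 1 follows. ∎

**Remark 1 (Proportional service).** Theorem 1 also holds for fluid policies that send, at time $x$, a scalar multiple $r_k(x)$ of the matrix of each coflow $k$, subject to $\sum_kr_k(x)b_k\le\mathbf 1$. This class includes MADD without backfilling.

To see this, let $\ell(x)$ be the number of arrivals by time $x$. For a regular coflow put $\ell_k=\ell(T_k+W_k)$, so that $k\le\ell(x)\le\ell_k$ while it is served. Integrating $\sum_kr_k(x)\langle y(\ell(x)),b_k\rangle\le1$ shows that the total price of the regular coflows is at most $T_J+J^{2/3}$. Since $\int r_k=1$, the rest of Step 3 is unchanged.

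## VI. Reserve-Balanced Batching

The policy rests on the following heuristic for the case $N\varepsilon^2\le1$. Over $\varepsilon^{-2}$ arrivals, each port load deviates from its mean by about $1/\varepsilon$. The imbalance therefore has Euclidean length about $\sqrt N/\varepsilon$. Withholding one coflow removes a constant amount of imbalance in a prescribed direction, or about $\sqrt L$ if it is the best of $e^{cL}$ candidates. A reserve of about $\sqrt{N/L}/\varepsilon$ coflows should thus suffice.

### A. The RBB Policy

The parameters depend on a small constant $\delta$, a large constant $C_*$, and the constant $c_0\le1$ of Lemma 4 below.

| Regime | Range | Group size $n$ | Fraction $\nu$ |
|---|---|---|---|
| I | $N>\varepsilon^{-5/2}$ | $\lceil C_*L/\varepsilon^2\rceil$ | $0$ |
| II | $\delta\varepsilon^{-2}<N\le\varepsilon^{-5/2}$ | $\lceil C_*L/\varepsilon^2\rceil$ | $c_0$ |
| III | $N\le\delta\varepsilon^{-2}$ | $\lceil C_*\sqrt{N/L}/\varepsilon\rceil$ | $c_0e^{-L/10}$ |

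---

**Reserve-Balanced Batching (RBB) Policy**

**Setup.** Each $n$ consecutive coflows form a *group*. Each $H=\lceil\varepsilon^{-2}\rceil$ consecutive groups $G_1,\dots,G_H$ form an *epoch*. Put $w=\beta\varepsilon n/16$.

**Notation.** $R_m$ is the *reserve* of withheld coflows, and $Q_m\in\mathbb R^{2N}$ is a vector of signed virtual queues. Every epoch starts with $R_0=\emptyset$ and $Q_0=0$.

**Procedures.** When the last coflow of $G_m$ arrives, do the following, breaking ties by a fixed rule.

1. Set $Q_m=[Q_{m-1}+z(G_m)]_w$ and $q_m=\Pi Q_m$.
2. Choose $D_m\subseteq R_{m-1}$ to release. In Regimes I and II, take $D_m=R_{m-1}$. In Regime III, minimize $\|z(D_m)-\frac\nu2z(R_{m-1})\|_6$ subject to $|R_{m-1}\setminus D_m|\le(1-\nu/4)n$.
3. Choose $I_m\subseteq G_m$ to withhold, with $|I_m|\le\nu n/4$, so that $R_m=(R_{m-1}\setminus D_m)\cup I_m$ minimizes $\|z(R_m)-q_m\|_\infty$.
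4. Append the batch $B_m=D_m\cup(G_m\setminus I_m)$ to a FIFO queue. If $m=H$, append $R_H$ as one more batch.

The switch serves each queued batch in its clearance time.

---

RBB is a deterministic online batching policy, and $|R_m|\le n$ always holds.

### B. Performance of the RBB Policy

**Theorem 2 (Upper Bound).** *Under (A1)–(A4), with suitable constants $\delta$ and $C_*$, RBB has $W\le C\psi(N,\varepsilon)$. Hence the optimal mean delay among batching policies is $\Theta(\psi(N,\varepsilon))$.*

**Corollary 1 (Cost of Batching).** *Assume (A1)–(A3), diagonal coflows, and $\varepsilon=N^{-\alpha}$ for a fixed $\alpha>0$. As $N\to\infty$, the ratio of the best batching delay to the delay of per-port FIFO is $\Omega(N^\alpha)$ if $\alpha<1/2$, and $\Omega(\sqrt N/\log^{3/2}N)$ if $\alpha\ge1/2$.*

*Proof.* Under per-port FIFO, each port is an M/G/1 queue, up to one slot of rounding. By Lemma 1 and (T2) with $s=c\varepsilon$, its waiting time exceeds $x$ with probability at most $e^{-c\varepsilon x}$. A union bound over the ports, together with (A2), gives mean delay $O(\varepsilon^{-1}\log N)$. Now apply Theorem 1. ∎

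### C. Proof of Theorem 2

We choose $\delta$ first, then $C_*$, and finally $\varepsilon_0$. In Steps 1–3, the constants $c,C$ do not depend on $\delta$ or $C_*$. "With high probability" (w.h.p.) means with probability at least $1-N^{-20A}$.

Steps 1 and 2 concern Regimes II and III. The parameters satisfy
$$\text{Regime II:}\quad n\ge\varepsilon^{-2}\ge N^{4/5},\qquad Ne^{-c\varepsilon^2n}\le\varepsilon^{-2};\tag{5}$$
$$\text{Regime III:}\quad\nu^2n\ge cC_*N,\qquad\varepsilon\sqrt N/\nu\le Ce^{-2L/5}.\tag{6}$$
The second bound in (5) holds for any given $c$ once $C_*\ge1/c$. The bounds (6) follow from $\varepsilon\sqrt N=e^{(1-L)/2}$.

For a given coflow $k$ and group $G$, each of the following holds w.h.p.:
$$\|z_k\|_\infty\le C\log N,\quad\|z_k\|_6\le CN^{1/6},\quad\|z(G)\|_6\le CN^{1/6}\sqrt n,\quad\max_p\sum_{k\in G}z_{k,p}^2\le Cn.\tag{7}$$
The first bound follows from (A2). The variables $z_{k,p}^2$, $z_{k,p}^6$ and $z(G)_p^6/n^3$ have bounded moments of every fixed order. The other bounds therefore follow from (T1) with large $r$, treating inputs and outputs separately in sums over ports. We also use the inequality $|x|\le(2N)^{1/3}\|x\|_6$.

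**Step 1: A group contains many coflows in every direction.**

In Regime II let $\mathcal K_0=\{0\}$. In Regime III let
$$\mathcal K_0=\{x\in V:\ |x|\le c'\sqrt L,\ \|x\|_\infty\le N^{-1/50}\}.$$
Put $\mathcal K=c_0\big(\mathcal K_0+\{x\in V:|x|\le1\}\big)$ and $h(\theta)=\max_{x\in\mathcal K}\langle\theta,x\rangle$.

**Lemma 4.** *If the constants $c'$ and $c_0$ are small enough, then $\mathbb P(\langle\theta,z\rangle\ge2h(\theta))\ge\nu$ for every $\theta\in\mathbb R^{2N}$.*

*Proof.* The event depends only on $\Pi\theta$, so we may assume $\theta\in V$ and $|\theta|=1$. The variable $Y=\langle\theta,z\rangle$ is centered and has variance at least $\sigma^2$. Its fourth moment is bounded by Lemma 1(b). Hence $\mathbb EY^+=\frac12\mathbb E|Y|\ge c$, and the Paley–Zygmund inequality gives $\mathbb P(Y\ge c)\ge c$. This settles Regime II.

In Regime III, let $x\in\mathcal K_0$ maximize $a=\langle\theta,x\rangle$, and let $\varphi\in V$ solve $\Gamma\varphi=x$. By Lemma 1(a), both $\|\varphi\|_\infty$ and $\|\varphi\|_\infty|\varphi|$ tend to 0 as $N$ grows.

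Tilt the law of $z$ by the density $e^{\langle\varphi,z\rangle-\Lambda(\varphi)}$. By Lemma 1(b), the tilted mean is within distance 1 of $x$, and the tilted covariance has norm at most $C$. By Chebyshev's inequality, the event $Y\ge a-C$ has tilted probability at least $1/2$. Cauchy–Schwarz now gives
$$\mathbb P(Y\ge a-C)\ge\tfrac14e^{-\Lambda(2\varphi)}\ge\tfrac14e^{-C|x|^2}\ge\tfrac14e^{-L/10}$$
for small $c'$. Finally, $\max(c,a-C)\ge2c_0(1+a)=2h(\theta)$ for small $c_0$. ∎

**Lemma 5.** *Let $\eta=\beta\varepsilon/100$. W.h.p., for every $\theta$, at least $\nu n/2$ coflows of a given group satisfy*
$$\langle\theta,z_k\rangle\ge h(\theta)-\eta\|\theta\|_1 .\tag{8}$$

*Proof.* By homogeneity, assume $h(\theta)+\eta\|\theta\|_1=1$. Apply (T3) with $F(z)=\langle\theta,z\rangle-2h(\theta)$ and $g(x)=\min(1,(1+x)^+)$. Lemma 4 gives $\mathbb Eg(F(z))\ge\nu$, and $g(F(z_k))>0$ implies (8). Since $\nu^2n\ge cN^{4/5}$, it suffices to prove $\mathbb E\Delta\le\nu/4$.

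Let $Z=\sum_k\varsigma_kz_k\in V$. We have $|\Pi\theta|\le1/c_0$ and $\|\theta\|_1\le1/\eta$. So for any $a\ge0$,
$$\langle\theta,Z\rangle=\langle\theta,\Pi(Z-[Z]_a)\rangle+\langle\Pi\theta,[Z]_a\rangle\le\frac{2a}\eta+\frac{|[Z]_a|}{c_0}.$$
Consequently,
$$\mathbb E\Delta\le\frac{4a}{\eta n}+\frac Cn\,\mathbb E|[Z]_a|+\frac4{\sqrt n}.$$

In Regime III take $a=0$. The right side is at most $C\sqrt{N/n}$, which is at most $\nu/4$ by (6).

In Regime II take $a=\nu\eta n/32$. By (T4) with $s=c\varepsilon$, and by (5),
$$\mathbb E|[Z]_a|^2\le CN\varepsilon^{-2}e^{-c\varepsilon^2n}\le C\varepsilon^{-4}.$$
Thus $\mathbb E\Delta\le\nu/8+C/C_*+4/\sqrt n\le\nu/4$. ∎

**Step 2: A small subset can realize a prescribed imbalance.**

**Lemma 6.** *Consider coflows with $\|z_k\|_6\le CN^{1/6}$ and weights $f_k\in[0,1]$ of total at most $\mu$, where $\mu\ge1$. Put each $k$ into a set $I$ independently with probability $f_k$, and let $v=\sum_kf_kz_k-z(I)$. With probability at least $1/2$,*
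$$\Big||I|-\sum_kf_k\Big|\le2\sqrt\mu\qquad\text{and}\qquad\|v\|_6\le CN^{1/6}\sqrt\mu .$$

*Proof.* By (T1) and Hölder's inequality,
$$\mathbb Ev_p^6\le C\Big(\sum_kf_kz_{k,p}^2\Big)^3+C\sum_kf_kz_{k,p}^6\le C\mu^2\sum_kf_kz_{k,p}^6 .$$
Hence $\mathbb E\|v\|_6^6\le CN\mu^3$. Also $\operatorname{Var}|I|\le\mu$. By the inequalities of Chebyshev and Markov, each claim fails with probability at most $1/4$. ∎

For a small constant $c_2$, define
$$\mathcal A(\mu)=\begin{cases}\{x\in V:|x|\le c_2\mu\}&\text{in Regime II},\\ \{x\in V:|x|\le c_2\sqrt L\,\mu,\ \|x\|_\infty\le N^{-1/40}\mu\}&\text{in Regime III}.\end{cases}$$
Then $\mathcal A(\mu)\subseteq\mu\mathcal K$. Put $\kappa=\nu n/16$.

**Lemma 7.** *Suppose a group $G$ and its members satisfy (7) and the conclusion of Lemma 5. Then for every $x\in\mathcal A(\kappa)$ there is $I\subseteq G$ with $|I|\le\nu n/4$ and $\|z(I)-x\|_\infty\le w$.*

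*Proof.* Put $\mu_j=2^{-j}\kappa$ and $x_0=x$. We run stages $j=0,1,\dots$ as long as $\mu_j\ge N^{2/5}$, which holds for $j=0$. Stage $j$ starts with a target $x_j\in\mathcal A(\mu_j)$ and selects at most $2\mu_j$ unused coflows. At most $4\kappa=\nu n/4$ coflows are therefore used in all. Within a stage we write $\mu=\mu_j$.

*Fractional selection.* There are weights $0\le f_k\le4\mu/(\nu n)$ on the unused coflows, of total $\mu$, such that
$$\Big\|\sum_kf_kz_k-x_j\Big\|_\infty\le\eta\mu .\tag{9}$$
To see this, fix $\theta$. At least $\nu n/4$ unused coflows satisfy (8), and we may spread the mass $\mu$ evenly over them. Hence the compact convex set of admissible sums $\sum_kf_kz_k$, enlarged by $[-\eta\mu,\eta\mu]^{2N}$, has support function at least $\mu h(\theta)$. It therefore contains $\mu\mathcal K$, and in particular $x_j$.

*Rounding.* Round these weights as in Lemma 6. This selects at most $2\mu$ coflows and leaves an error $v\in V$. Set $x_{j+1}=\Pi[v]_{a_j}$, with $a_j$ chosen below. Since $\mu\ge N^{2/5}$,
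$$\|x_{j+1}\|_\infty\le2\|v\|_6\le CN^{-1/30}\mu\le N^{-1/40}\mu/2 .\tag{10}$$
It remains to choose $a_j$ so that $|[v]_{a_j}|$ meets the Euclidean bound in $\mathcal A(\mu/2)$. Let $C_2$ be a large constant.

- *Regime III, $\mu\ge C_2N/L$.* Take $a_j=0$. Then $|v|^2\le CN\mu\le CL\mu^2/C_2$.
- *Regime III, $\mu<C_2N/L$.* Take $a_j=C_2(\mu N/L)^{1/4}$. Then $|[v]_{a_j}|^2\le\|v\|_6^6/a_j^4\le CL\mu^2/C_2^4$.
- *Regime II.* Take $a_j=C_2\sqrt{\mu\log(2+N/\mu)}$. By (7) and the bound on $f_k$, each $v_p$ is a sum of independent centered terms of size at most $C\log N$, with total variance at most $C\mu$. So $\mathbb Ee^{\pm sv_p}\le e^{C\mu s^2}$ for $0\le s\le c/\log N$. Applying (T4) with $s=ca_j/\mu$ gives
$$\mathbb E|[v]_{a_j}|^2\le CN\mu\,(2+N/\mu)^{-cC_2^2}\le C\mu^2\,2^{1-cC_2^2}.$$
By Markov's inequality, some outcome in the event of Lemma 6 is within four times this bound.

In every case, $x_{j+1}\in\mathcal A(\mu_{j+1})$ if $C_2$ is large enough.

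*Total error.* By (9) and Lemma 1(a), the $z$-sum of the coflows selected in stage $j$ differs from $x_j-x_{j+1}$ by at most $\eta\mu_j+2a_j$ in each coordinate. By (10), the final target has $\ell_\infty$ norm at most $N^{2/5}$. The union $I$ of the selected sets thus satisfies
$$\|z(I)-x\|_\infty\le2\eta\kappa+2\sum_ja_j+N^{2/5}.$$

In Regime III, the last two terms total at most $C\sqrt{N/L}\le C\varepsilon n/C_*$. In Regime II we have $\kappa\ge\varepsilon^{-2}$, so they total at most
$$C\sqrt{\kappa\log(2+N/\kappa)}+1/\varepsilon\le C\sqrt{nL}\le C\varepsilon n/\sqrt{C_*}.$$
Since $2\eta\kappa\le w/2$, the error is at most $w$ for large $C_*$. ∎

**Step 3: The batches are balanced.**

Call an epoch *good* if $\|z(B_m)\|_\infty\le4w$ for all $m\le H$, and $\|z(R_H)\|_\infty\le Cn$.

**Lemma 8.** *In all three regimes, an epoch is good with probability at least $1-N^{-15A}$.*

*Proof.* By Lemma 1, there is $s=c\varepsilon$ with $\mathbb Ee^{\pm sz(G_m)_p}\le e^{sw/2}$. In Regime I we have $B_m=G_m$, $R_H=\emptyset$ and $L\ge\frac15\log N$. Chernoff's bound and a union bound then prove the lemma for large $C_*$.

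Now consider Regimes II and III. We have $Q_{m,p}^+\le(Q_{m-1,p}^++z(G_m)_p-w)^+$, and the same holds with signs reversed. So (T2) gives
$$\mathbb P(|Q_{m,p}|>x)\le2e^{-c\varepsilon x-c\varepsilon^2n}\qquad(x\ge0).$$
Let $N'=\min(N,\varepsilon^{-2})\ge N^{4/5}$. Using (5) in Regime II, the $r$-th moment of $\varepsilon^2Q_{m,p}^2$ is at most $C_rN'/N$. Apply (T1) to the inputs and to the outputs, and use a union bound for the maximum. W.h.p.,
$$|q_m|\le C\sqrt{N'}/\varepsilon,\qquad\|q_m\|_\infty\le C\varepsilon^{-1}\log N.\tag{11}$$

Suppose that (7), (11) and the conclusion of Lemma 5 hold throughout the epoch. These are at most $N^{5A}$ events, so this has the required probability. We prove by induction that
$$\|z(R_m)-q_m\|_\infty\le w.\tag{12}$$
This is trivial for $m=0$. By Lemma 7, it suffices to show that $x=q_m-z(R_{m-1}\setminus D_m)$ lies in $\mathcal A(\kappa)$. Note that the update of $Q_m$ gives
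$$\|z(G_m)+q_{m-1}-q_m\|_\infty\le2w.\tag{13}$$

In Regime II, $x=q_m$ and $|x|\le C\varepsilon^{-2}\le c_2\kappa$ for large $C_*$.

In Regime III, apply Lemma 6 to $R_{m-1}$ with all weights $\nu/2$ and $\mu=n$. The resulting set is feasible in Procedure 2, because $(1-\nu/2)n+2\sqrt n\le(1-\nu/4)n$ by (6). Hence $v=z(D_m)-\frac\nu2z(R_{m-1})$ satisfies $\|v\|_6\le CN^{1/6}\sqrt n$. By (13) and the induction hypothesis,
$$x=z(G_m)+v+\tfrac\nu2q_{m-1}+x',\qquad\|x'\|_\infty\le3w .$$
Now (6), (7) and (11) give
$$\frac{|x|}{\nu n}\le C\Big(\sqrt{\frac N{\nu^2n}}+\frac{\sqrt N}{\varepsilon n}+\frac{\varepsilon\sqrt N}\nu\Big)\le C\Big(\frac1{\sqrt{C_*}}+\frac{\sqrt L}{C_*}+e^{-2L/5}\Big),$$
$$\frac{\|x\|_\infty}{\nu n}\le C\Big(\frac{N^{1/6}}{\nu\sqrt n}+\frac{\log N}{\varepsilon n}+\frac\varepsilon\nu\Big)\le CN^{-1/3}.$$
Since $L\ge\log(1/\delta)$, we obtain $x\in\mathcal A(\kappa)$ for small $\delta$ and large $C_*$. This proves (12).

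Finally, $z(B_m)=z(G_m)+z(R_{m-1})-z(R_m)$, so (12) and (13) give $\|z(B_m)\|_\infty\le4w$. Also $\|z(R_H)\|_\infty\le w+C\varepsilon^{-1}\log N\le Cn$. ∎

**Step 4: Bound the delay.**

Number the groups consecutively across epochs. Let $\tau_m$ be the total clearance time of the batches formed at time $T_{mn}$. For epoch $i$, put
$$Y_i=Cn+\mathbf 1\{\text{epoch }i\text{ is not good}\}\sum_{k\in\text{epoch }i}\tau(\{k\}).$$
The $Y_i$ are i.i.d. Since $\mathbb E\tau(\{k\})^4\le CN$, Lemma 8 and Cauchy–Schwarz give
$$\mathbb EY_i^2\le Cn^2+C(Hn)^2N^{1/2-15A/2}\le Cn^2 .$$

Any $j$ consecutive batches $B_m$ of one epoch contain at most $(j+1)n$ coflows. So the sum of $\tau_m$ over $j$ consecutive groups of epoch $i$ is at most $j\beta n(1+\varepsilon/4)+Y_i$. For a good epoch this follows from the definition. For any other epoch it follows from subadditivity of $\tau$.

Let $S_m$ be the time from $T_{mn}$ until the batches formed at that time have been cleared. Lindley's recursion gives
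$$\begin{aligned}S_m&\le1+\max_{l\le m}\Big(\sum_{j=l}^m\tau_j-(T_{mn}-T_{ln})\Big)\\
&\le Cn+\max_{l\le m}\Big((m-l)\beta n\big(1+\tfrac\varepsilon2\big)-(T_{mn}-T_{ln})\Big)+\max_{l\le m}\Big(\sum_{i:\text{ epoch }i\text{ meets }[l,m]}Y_i-(m-l)\tfrac{\beta\varepsilon n}4\Big).\end{aligned}$$

The first maximum in the last line is that of a random walk whose increments have mean at most $-\beta\varepsilon n/2$ and variance $n/\lambda^2$. By (T2), its mean is at most $C/\varepsilon\le Cn$.

If $[l,m]$ meets $j$ epochs, then $m-l\ge(j-2)H$. The second maximum is therefore at most the last two $Y_i$ plus the supremum of a walk with increments $Y_i-H\beta\varepsilon n/4$. For small $\varepsilon_0$, these increments have mean at most $-n$ and variance at most $Cn^2$. So (T2) gives $\mathbb ES_m\le Cn$.

Consider the first $M$ groups, where $M$ is a multiple of $H$. At any time, at most $2n$ coflows are waiting to be assigned to a batch. At most $2n$ coflows are assigned at each time $T_{mn}$. Therefore
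$$\sum_{k\le Mn}\mathbb EW_k\le2n\,\mathbb ET_{Mn}+2n\sum_{m\le M}\mathbb ES_m\le CMn^2 .$$
Thus $W\le Cn\le C\psi$, which proves Theorem 2. ∎

### D. Discussions

**Where choosing batches helps.** In Regime I, RBB keeps no reserve, so arrival order is already optimal up to a constant factor. When $N$ is of order $\varepsilon^{-2}$, choosing the batches removes the factor $\log N$ from the bound for CAB. When $N\le\varepsilon^{-2+c}$, it saves a polynomial factor.

**Scope.** Theorems 1 and 2 determine the optimum among batching policies only. Corollary 1 shows that other policies can be much faster. Assumption (A4) excludes the limit $\varepsilon\to0$ with $N$ fixed. Assumption (A3) excludes traffic patterns with a vanishing spectral gap, such as a long cycle of ports.

**Information and computation.** RBB needs the traffic matrices of the arrived coflows, the load, the constants in (A1)–(A4), and the subspace $V$. It does not otherwise use the flow-size distributions. Procedures 2 and 3 are stated as exact minimizations, and we make no claim about their running time.

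## VII. Conclusion and Future Work

Under (A1)–(A4), the best delay achievable by batching whole coflows is $\Theta(\psi(N,\varepsilon))$. A factor $(1-\rho)^{-2}$ is unavoidable for batching when $N\ge(1-\rho)^{-2}$. For smaller switches in this range, a reserve of selected coflows reduces the delay to $O(\sqrt N/(1-\rho))$, with a further logarithmic saving that is also tight.

It remains to find the corresponding order for correlated flow sizes and for unequal port loads. Another open question is how the delay falls when a slot may be shared among a bounded number of batches.

## Appendix: Proof of Lemma 1

Write $\sigma_{ij}^2=\operatorname{Var}X_{ij}$. By independence,
$$\theta^\top\Gamma\theta=\sum_{i,j}\sigma_{ij}^2(\theta_i+\theta_{N+j})^2 .$$
In each row of $\Gamma$, the off-diagonal entries are nonnegative and sum to the diagonal entry. Hence $\|\Gamma\|\le2\max_p\Gamma_{pp}\le C$ by (A2).

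**(a)** Join input $i$ to output $N+j$ when $\sigma_{ij}>0$. By (A3), each component of this graph has at least two vertices. The kernel of $\Gamma$ is spanned by one vector per component, equal to $1$ on its inputs, $-1$ on its outputs, and 0 elsewhere.

The projection onto the kernel is therefore block diagonal, with entries $\pm1/m$ in a block of size $m$. This gives $\|\Pi x\|_\infty\le2\|x\|_\infty$, and also $\Gamma_{pp}\ge\sigma^2\Pi_{pp}\ge\sigma^2/2$.

Let $\gamma=1/(2\max_p\Gamma_{pp})$, so that $c\le\gamma\le C$, and put $M=\mathrm{Id}-\gamma\Gamma$. The absolute row sums of $M$ equal 1, and its eigenvalues on $V$ lie in $[0,1-\gamma\sigma^2]$. So, for $x\in V$,
$$\|M^jx\|_\infty\le\min\big(\|x\|_\infty,(1-\gamma\sigma^2)^j|x|\big)\le(1-\gamma\sigma^2)^{j/2}(\|x\|_\infty|x|)^{1/2}.$$
Summing the series $\varphi=\gamma\sum_{j\ge0}M^jx$ gives the bound on $\|\varphi\|_\infty$. The bound on $|\varphi|$ follows from (A3).

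**(b)** Let $\Lambda_{ij}$ be the log-moment generating function of $X_{ij}-\mathbb EX_{ij}$, so that $\Lambda(\varphi)=\sum_{i,j}\Lambda_{ij}(\varphi_i+\varphi_{N+j})$. Put $m_{ij}=\mathbb E[X_{ij}^3e^{X_{ij}/(2K)}]$.

For $|s|\le1/(2K)$, the derivative $\Lambda_{ij}'''(s)$ is a third central moment under a tilted law, and $\mathbb Ee^{sX_{ij}}\ge e^{-\beta/(2K)}$. Hence $|\Lambda_{ij}'''(s)|\le Cm_{ij}$. The function $x^3e^{x/(2K)}$ is superadditive on $[0,\infty)$, so by (A2) every row and column sum of $(m_{ij})$ is at most $C$. Therefore
$$|\theta^\top(\nabla^2\Lambda(\varphi)-\Gamma)\theta|\le C\|\varphi\|_\infty\sum_{i,j}m_{ij}(\theta_i+\theta_{N+j})^2\le C\|\varphi\|_\infty|\theta|^2 .$$
The remaining claims follow from convexity of $\Lambda$, from $\Lambda(0)=0$ and $\nabla\Lambda(0)=0$, and from $\sigma^2/2\le\Gamma_{pp}\le C$. ∎
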